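# MEAN VALUE INEQUALITIES AND FINITE SYMMETRY GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract** Borwein and Fitzpatrick bounded the least subgradient of a Lipschitz function on a Euclidean ball by the size of its odd part. We determine the finite groups that satisfy such an inequality in every finite dimensional representation without nonzero fixed vectors, the constant being allowed to depend on the representation. They are exactly the groups that fix a point whenever they act on a retract of a Euclidean ball, and we describe them algebraically. The class is strictly smaller than the one in Oliver's theorem on smooth actions: it contains $S_4\times\mathbb Z/7$ but not $S_4\times\mathbb Z/5$.

**Key words** Mean value inequality, approximate symmetry, Clarke subdifferential, fixed point property, Smith theory, controlled algebra.

## 1. Introduction and Preliminaries

Borwein and Fitzpatrick [6] derived the two-set mean value theorem of Clarke and Ledyaev [9] and the sandwich theorem of Lewis and Ralph [15] from a single fixed point argument. The same argument shows ([6], Corollary 3.6) that a Lipschitz function $g$ on the closed unit ball $B$ of $\mathbb R^n$ has a subgradient with
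$$\|x^*\|\le \max_{a\in B}\,(g(a)-g(-a))/2 .$$
Thus a function whose values are nearly even has a nearly critical point. They read this as a sign that such inequalities cannot be separated from fixed point theory. We confirm this in an exact form, by finding all finite groups that can take the place of $\{\pm1\}$.

Throughout, $G$ is a finite group. A *representation* is a finite dimensional Euclidean space $V$ on which $G$ acts orthogonally. Its fixed subspace is $V^G$, and its closed and open unit balls are $B$ and $B^\circ$. For Lipschitz $g:B\to\mathbb R$ we write $\partial g$ for the Clarke subdifferential and put
$$\delta(g):=\max\{g(\gamma a)-g(a): a\in B,\ \gamma\in G\}.$$

A group is *hyperelementary* if it has the form $\langle c\rangle\rtimes Q$, where $Q$ is a $q$-group for some prime $q$ not dividing the order of $c$. For a prime $p$, it is *$\mathbb F_p$-elementary* if it has such a form in which the order of $c$ is also prime to $p$ and every conjugate of $c$ equals $c^{p^j}$ for some $j$. We allow $q=p$. Let $O_p(G)$ be the largest normal $p$-subgroup of $G$. We call $G$ *admissible* if $G$ is hyperelementary or $G/O_p(G)$ is $\mathbb F_p$-elementary for some prime $p$.

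**Theorem 1.1.** *For a finite group $G$ the following are equivalent.*

(a) *For each representation $V$ with $V^G=\{0\}$ there is $\kappa<\infty$ such that every Lipschitz $g:B\to\mathbb R$ satisfies*
$$\inf\{\|x^*\|:x^*\in\partial g(B^\circ)\}\le\kappa\,\delta(g).\tag{1.1}$$

(b) *Every action of $G$ by homeomorphisms on a retract of a closed Euclidean ball has a fixed point.*

(c) *$G$ is admissible.*

For exactly invariant $g$ the origin is critical whatever the group. This is a case of Palais' principle of symmetric criticality [18]; see [21] for nonsmooth versions. Critical points of perturbed even functionals are studied in [20], and the dependence of Borsuk–Ulam methods on the group in [4].

The closest result to (b) is Oliver's theorem [17]. It says that every *smooth* action of $G$ on a closed ball has a fixed point if and only if there is a series $P\triangleleft H\triangleleft G$ with $P$ and $G/H$ of prime power order and $H/P$ cyclic. Admissibility adds an arithmetic condition to Oliver's, and Example 5.3 shows that it excludes some groups. To our knowledge neither (a) nor (b) has been characterised before. Unlike the constant in [6], our $\kappa$ is not explicit and depends on $V$.

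Section two proves that (c) implies (a) and (b). Sections three and four show that (b) and (a), respectively, fail for every other group. Section five gives a duality form of (1.1), examples and open questions.

We first record an embedding and three lemmas. In a representation $V_0$, write $x=x'+x''$ with $x'\in V_0^G$ and $x''\perp V_0^G$. Let $b$ be a continuous equivariant map from an invariant set $O\subset V_0$ to the unit sphere of a representation without nonzero fixed vectors. If $O$ contains no fixed point, $b(x)=x''/\|x''\|$ is one choice. For $\mu>0$ put
$$j_\mu(x):=\frac{(b(x),\ \mu x'',\ \mu x'\otimes b(x))}{\|(b(x),\ \mu x'',\ \mu x'\otimes b(x))\|}.\tag{1.2}$$
Since $x$ can be recovered smoothly from $j_\mu(x)$, this embeds $O$ equivariantly in the unit sphere of a representation $V$. Here $V^G=\{0\}$, and $V$ does not depend on $\mu$.

The first lemma is Smith's classical argument, applied to inclusions.

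**Lemma 1.2.** *Let a group $P$ of order $p^a$ act orthogonally on $\mathbb R^n$, and let $N=(n+1)^a$. Let $(A_0,B_0)\subset\dots\subset(A_N,B_N)$ be invariant pairs of open sets, each inclusion being zero in homology with coefficients in $\mathbb F_p$. Then so is the inclusion $(A_0^P,B_0^P)\subset(A_N^P,B_N^P)$.*

**Proof.** By passing successively to fixed spaces of central subgroups of order $p$, we may assume that $P=\langle\gamma\rangle$ has order $p$. Fix a homology class of $(A_0^P,B_0^P)$. Homology has compact supports, so we can choose increasing invariant compact polyhedral pairs inside the given ones, such that the fixed part of the first carries the class and each inclusion is still zero in homology. Triangulate them compatibly and invariantly, so that a simplex mapped to itself is fixed pointwise.

Let $C$ be the chain complex of one such pair and $C'$ that of its fixed part. Let $\rho,\bar\rho$ be $1-\gamma$ and $1+\gamma+\dots+\gamma^{p-1}$, in either order. The Smith sequence ([7], III.3) gives a natural exact sequence
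$$H_{i+1}(\rho C)\to H_i(\bar\rho C)\oplus H_i(C')\to H_i(C).$$
After one inclusion, every element of the middle term comes from the left term. Everything vanishes above degree $n$. By descending induction on $i$, the middle term is killed by $n+1-i$ inclusions. QED

Let $W$ be a finite group, $E$ a representation of $W$ with $E^W=\{0\}$, and $k$ a field. A *module over $E$* is a finite dimensional $kW$-module $M=\bigoplus_{x\in E}M_x$ such that $wM_x=M_{wx}$ and each *stalk* $M_x$ is projective over the stabiliser of $x$. An equivariant linear map has *range* at most $\epsilon$ if it sends each $M_x$ into the sum of the stalks within distance $\epsilon$ of $x$. In the Grothendieck group of $kW$-modules, let $I(W)$ be the subgroup generated by modules induced from proper subgroups.

**Lemma 1.3.** *There is $\epsilon>0$ such that, if $M_x=0$ for $\|x\|\le1/4$ and $e:M\to M$ is an idempotent of range at most $\epsilon$, then $[eM]\in I(W)$.*

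**Proof.** We use the algebraic thin h-cobordism theorem in the form stated in [2]; it rests on [3] and goes back to Quinn [19]. Let $Z$ be a finite simplicial $W$-complex with stabilisers in a family $\mathcal F$, and let $R$ be a ring. Consider a finitely generated free $RW$-module with a freely permuted $R$-basis placed equivariantly in $Z$. If an automorphism and its inverse have range below a threshold depending only on $Z$, the theorem puts its class in the image of the assembly map
$$H_1^W(E_{\mathcal F}W;\mathbf K_R)\to K_1(RW).$$

Take for $Z$ an invariant triangulation of the unit sphere of $E$, and for $\mathcal F$ the proper subgroups. Enlarge the stalks to free modules, extend $e$ by zero, and project radially to $Z$. Apply the theorem to $te+1-e$ over $R=k[t,t^{-1}]$. By naturality of the Bass–Heller–Swan splitting, $[eM]$ is in the image of
$$H_0^W(E_{\mathcal F}W;\mathbf K_k)\to K_0(kW).$$
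The rings $kH$ are Artinian, so their negative $K$-groups vanish. This image is therefore generated by modules induced from the $H\in\mathcal F$. QED

Below, $\mathbb Z_p$ denotes the $p$-adic integers.

**Lemma 1.4.** *Let $W=\langle c\rangle\rtimes Q$ be hyperelementary, with $O_p(W)=1$. There is a $\mathbb ZW$-lattice $\Pi$ such that $\mathbb Z_p\otimes\Pi$ is projective and $c$ has trace $\pm1$ on $\Pi$. If $p\nmid|W|$ we may take $\Pi=\mathbb Z$.*

**Proof.** The order $m$ of $c$ is prime to $p$. If $p$ divides $|W|$, then $Q$ is a $p$-group, and it acts faithfully on $\langle c\rangle$ because $O_p(W)=1$. Let $m_0$ be the product of the primes dividing $m$. The kernel of $(\mathbb Z/m)^\times\to(\mathbb Z/m_0)^\times$ has order $m/m_0$, so $Q$ embeds in $(\mathbb Z/m_0)^\times$.

Take $\Pi=\mathbb Z[\zeta]$, with $\zeta$ a primitive $m_0$-th root of unity. Let $c$ multiply by $\zeta$, and let $Q$ act by Galois automorphisms. As $m_0$ is squarefree, $\zeta$ has trace $\pm1$ and the primitive roots form a basis. The Sylow subgroup $Q$ permutes this basis freely, which gives projectivity. QED

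## 2. Admissible Groups

Both positive results follow from one fact: a ball cannot be filled symmetrically by small deformations.

For $0<\epsilon\le1/4$, an *$\epsilon$-sweep* of $V$ is a sequence $(X_j)_{j\in\mathbb Z}$ of invariant open subsets of $B^\circ$ with two properties.

(S1) The closure of $X_j$ in $B^\circ$ lies in $X_{j+1}$. Moreover $X_j=\emptyset$ for all sufficiently negative $j$, and $X_j=B^\circ$ for all large $j$.

(S2) For each $j$, the set $X_{j+1}\cap\frac34B^\circ$ can be deformed into $X_j$ within $X_{j+2}$, keeping points of $X_{j-1}$ fixed and moving no point more than $\epsilon$.

The deformations need not be equivariant.

**Theorem 2.1.** *If $G$ is admissible and $V^G=\{0\}$, then $V$ has no $\epsilon$-sweep for $\epsilon$ small enough.*

**Proof.** If $G$ is hyperelementary, take $k=\mathbb Q$, $P=1$ and $\Pi=k$. Otherwise take $k=\mathbb F_p$ and $P=O_p(G)$ as in the definition, and let $\Pi$ be the reduction modulo $p$ of the lattice in Lemma 1.4. In both cases $\Pi$ is projective over $W:=G/P=\langle c\rangle\rtimes Q$.

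Put $E=V^P$, so that $E^W=\{0\}$. Let $n=\dim V$, and let $N$ be as in Lemma 1.2, with $N=1$ when $P=1$. Suppose there are $\epsilon$-sweeps for a sequence $\epsilon\to0$. We show that $[\Pi]\in I(W)$, and then that this is impossible.

*Step 1: passing to $E$.* For $x\in E$, let $X_j(x,\rho)$ be the part of $X_j$ in the open ball of radius $\rho$ about $x$. Let $i<j$. Composing the deformations in (S2) shows that
$$(X_j,X_i)(x,\rho)\subset(X_{j+1},X_{i+1})(x,\rho+(j-i)\epsilon)$$
is zero in homology, provided the balls lie in $\frac34B$. Lemma 1.2 applies to $N$ consecutive inclusions of this kind.

Choose a $W$-invariant convex polytope $D$ with $E\cap\frac34B\subset D\subset E\cap B^\circ$. Triangulate it invariantly with mesh less than $\epsilon$, so finely that a simplex meeting $X_j$ lies in $X_{j+1}$. Let $Y_j$ and $Y_j(x,\rho)$ consist of the simplices lying in $X_j$ and $X_j(x,\rho)$. With $N'=N+1$ and $\rho'=\rho+N'(j-i)\epsilon$, we conclude that
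$$(Y_j,Y_i)(x,\rho)\subset(Y_{j+N'},Y_{i+N'})(x,\rho')\quad\text{is zero on }H_*(\,\cdot\,;k)\tag{2.1}$$
whenever $\|x\|+\rho'\le3/4$.

*Step 2: equivariant chain deformations.* Put $m=(n+1)N'$ and $C_j=C_*(Y_{jm};k)\otimes\Pi$, with differential $d$. For each simplex $\sigma$, place $\sigma\otimes\Pi$ at its barycentre. This makes $C_j$ a complex of modules over $E$.

We construct equivariant maps $h:C_{j+1}\to C_{j+2}$ of degree one, vanishing on $C_{j-1}$, such that
$$r:=1-dh-hd$$
takes the simplices of $C_{j+1}$ lying in $\frac12B$ into $C_j$. More precisely, let $\sigma$ be such a simplex, of dimension $l$ and with barycentre $x$. We require $h$ and $r$ to map $\sigma\otimes\Pi$ into chains of the first and second members, respectively, of
$$\bigl(Y_{(j+1)m+(l+1)N'},\ Y_{(j-1)m+(l+1)N'}\bigr)(x,\rho_l),\qquad\rho_l=(l+1)(1+2mN')\epsilon .\tag{2.2}$$

Use induction on $l$. If $\sigma\subset Y_{(j-1)m}$, take $h=0$. Otherwise, for $v\in\sigma\otimes\Pi$, the chain $v-hdv$ has boundary $rdv$. It is thus a relative cycle of
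$$\bigl(Y_{(j+1)m+lN'},\ Y_{(j-1)m+lN'}\bigr)(x,\rho_{l-1}+\epsilon).$$
By (2.1) it is a relative boundary in (2.2). Since $\sigma\otimes\Pi$ is projective over the stabiliser of $x$, a bounding chain $hv$ can be chosen linearly in $v$ and equivariantly for that stabiliser. Extend over the orbit of $\sigma$ by equivariance.

Set $h$ and $r$ equal to zero on simplices not contained in $\frac12B$. Both maps have range $O(\epsilon)$, uniformly in $j$.

*Step 3: comparing all levels at once.* Form an additive category as follows. Its objects are sequences of modules over $E$, indexed by our sequence of $\epsilon$. Its morphisms are sequences of equivariant maps whose ranges tend to zero. Two morphisms are identified if, for some $\rho>1/3$, they eventually agree on all stalks over $\rho B$.

In this category $r$ is a chain map. Write $i:C_j\to C_{j+1}$ for inclusion and $\simeq$ for chain homotopy. Step 2 gives $ri^2=i$ and $i^2r\simeq i$, uniformly in $j$. For $e:=ri$ it follows that
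$$ir=ri^2r\simeq e,\qquad ei=i\simeq ie,\qquad e^2\simeq e,\qquad er\simeq re .$$

Reindex so that $C_0=0$. Choose $J$, depending on $\epsilon$, with $C_{J-1}=C_*(D;k)\otimes\Pi$. Then $e=1$ on $C_J$. Put
$$A=\bigoplus_{j=0}^{J-1}C_j,\qquad A'=\bigoplus_{j=0}^{J}C_j .$$
The relations above show that $i+1-e:A\to A'$ and $re+1-e:A'\to A$ are homotopy inverses.

The mapping cone therefore has a contraction $\Gamma$. Since $(d+\Gamma)^2=1+\Gamma^2$ is invertible, the even and odd parts $M,M'$ of the cone are isomorphic in our category. As $D$ is contractible, Euler characteristics give, for each $\epsilon$,
$$[M]-[M']=\chi(A')-\chi(A)=[\Pi].$$

*Step 4: moving the difference away from the origin.* We use the usual index idempotent. Let $\alpha:M\to M'$ and $\beta:M'\to M$ represent inverse isomorphisms. For small $\epsilon$, the maps $S=1-\beta\alpha$ and $S'=1-\alpha\beta$ vanish on the stalks over $\frac13B$. The map $(S,\alpha):M\to M\oplus M'$ has left inverse $(v,v')\mapsto Sv+(1+S)\beta v'$. Hence
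$$\begin{pmatrix}S^2&S(1+S)\beta\\ \alpha S&1-S'^2\end{pmatrix}$$
is an idempotent with image isomorphic to $M$, and its range tends to zero.

For small $\epsilon$ this idempotent is the direct sum of two parts: the projection onto $M'$ on the stalks over $\frac14B$, and an idempotent $e'$ on the remaining stalks. If $M'_{\rm out}$ is the part of $M'$ outside $\frac14B$, Lemma 1.3 gives
$$[\Pi]=[M]-[M']=[\operatorname{im}e']-[M'_{\rm out}]\in I(W).$$

*Step 5: characters.* Let $\xi$ be the character of a $kH$-module, with $H$ a proper subgroup of $W$. We use Brauer characters if $k=\mathbb F_p$.

If $c\notin H$, the induced character vanishes at $c$. If $c\in H$, then $\xi$ takes the same value at all $W$-conjugates of $c$. For $k=\mathbb Q$ this is because they generate $\langle c\rangle$, and for $k=\mathbb F_p$ it is because they have the form $c^{p^j}$. The induced character then has value $[W:H]\,\xi(c)$ at $c$, and $q$ divides $[W:H]$.

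So every element of $I(W)$ has value at $c$ equal to $q$ times an algebraic integer. But $\Pi$ has value $\pm1$. QED

**Theorem 2.2.** (The mean value inequality) *If $G$ is admissible and $V^G=\{0\}$, then (1.1) holds for some $\kappa$.*

**Proof.** Choose $\eta\in(0,1/16]$ so that $V$ has no $4\eta$-sweep. By homogeneity it suffices to exclude a function with $\delta(g)\le\eta$ whose subgradients on $B^\circ$ all have norm greater than $1$.

For such a function, separation, upper semicontinuity of $\partial g$ and a partition of unity give a smooth field $v$ on $B^\circ$ with $\|v\|\le1$ and $\langle x^*,v(x)\rangle\le-1$ for all $x^*\in\partial g(x)$. Along its flow, $g$ decreases at rate at least $1$. Put
$$X_j=\{x\in B^\circ:\max_\gamma g(\gamma x)<2j\eta\}.$$
Then (S1) holds, and $\{g<(2j-1)\eta\}\subset X_j\subset\{g<2j\eta\}$ in $B^\circ$.

Move each $x\in X_{j+1}\cap\frac34B^\circ$ along the flow for time $\max(0,g(x)-(2j-2)\eta)$, which is less than $4\eta$. This verifies (S2) and gives a $4\eta$-sweep, a contradiction. QED

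**Theorem 2.3.** (The fixed point theorem) *An admissible group acting on a retract $X$ of a closed Euclidean ball has a fixed point.*

**Proof.** Suppose not. The map $x\mapsto(\gamma^{-1}x)_{\gamma\in G}$ embeds $X$ equivariantly in a representation. By (1.2) we may then take $X$ in the unit sphere of some $V$ with $V^G=\{0\}$. For a large integer $l$ and $\epsilon=1/l$, put
$$R_j=[2-j\epsilon,2]\,X\quad(0\le j\le2l),\qquad R_{2l+j}=R_{2l}\cup j\epsilon B\quad(1\le j\le l),$$
and $R_j=R_0$ for $j<0$. These are invariant compact neighbourhood retracts.

Each $R_j$ is a strong deformation retract of $R_{j+1}$, by a deformation moving points at most $2\epsilon$. For $j<2l-1$ this is clear. For $j=2l-1$ and $j=2l$ it holds because $\epsilon X\subset[0,\epsilon]X\subset\epsilon B$ are absolute retracts. For $j>2l$, use the homotopy extension property of $X$ in the sphere, with a neighbourhood deformation having short tracks.

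Put $O_j=V$ for $j>3l$, and choose invariant open neighbourhoods $O_j$ of $R_j$ in descending order of $j$. Take $O_{j+1}$ so small that it deforms onto $R_{j+1}$ within $O_{j+2}$, fixing $R_{j+1}$ and moving points at most $\epsilon$. Continue this deformation onto $R_j$.

Once $O_j$ is chosen, the points whose tracks stay in $O_j$ form a neighbourhood $O'_j$ of $R_j$. Require the closure of $O_{j-1}$ to lie in $O'_j$. Multiply the time parameter by a continuous function that is $0$ on $O_{j-1}$ and $1$ off $O'_j$. If also $O_0$ misses $B$, then $X_j=O_j\cap B^\circ$ is a $3\epsilon$-sweep. This contradicts Theorem 2.1. QED

## 3. Lattices and Telescopes

In this section and the next, $G$ is not admissible. We first express this as an isomorphism of lattices.

**Proposition 3.1.** *There are finite $G$-sets $S,T,\Lambda$ without fixed points, an equivariant map $S\to\Lambda$ with fibres $S_\lambda$, and an equivariant idempotent $e$ on $\mathbb Z[S]$ preserving each $\mathbb Z[S_\lambda]$, such that*
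$$\mathbb Z[T]\cong\mathbb Z\oplus e\mathbb Z[S].\tag{3.1}$$

**Proof.** Call a lattice over $\mathbb Z$ or $\mathbb Z_p$ *invertible* if it is a direct summand of a permutation lattice. Over $\mathbb Z$ this can be checked at each prime separately, since the endomorphisms factoring through permutation lattices form an ideal. Let $\mathcal C$ be the class of direct sums of $\mathbb ZG$-lattices induced from invertible lattices of proper subgroups.

We use the following facts from [5], §5.5. Let $P$ be a $p$-subgroup, and let $c$ be an element of order prime to $p$ that normalises $P$. For an invertible $\mathbb Z_pG$-lattice $L$, let $\tau_{P,c}(L)$ be the Brauer character at $c$ of the Brauer quotient of $L/pL$ at $P$. These numbers are additive and multiplicative, and together they determine $L$. On a permutation lattice, $\tau_{P,c}$ counts the points fixed by $\langle P,c\rangle$. If $P$ acts trivially, it is the trace of $c$.

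Take all $\tau_{P,c}$, for all primes $p$ dividing $|G|$. They map the Grothendieck ring of invertible $\mathbb ZG$-lattices onto a subring $R$ of a finite product of rings of cyclotomic integers. By Frobenius reciprocity, $\mathcal C$ spans an ideal of $R$. We claim that this ideal is all of $R$.

Suppose not. By lying over, there are $\tau=\tau_{P,c}$ and a maximal ideal $\mathfrak q$, above a prime $q$, such that
$$\tau(L)\in\mathfrak q\quad\text{for all }L\in\mathcal C.\tag{3.2}$$

We first argue as Dress does in [12]. Put $K=\langle P,c\rangle$, and let $K_0$ be its least normal subgroup of $q$-power index. Let $H/K_0$ be a Sylow $q$-subgroup of $N_G(K_0)/K_0$ containing $K/K_0$. The only conjugate of $K_0$ in $H$ is $K_0$ itself, so
$$|(G/H)^K|\equiv|(G/H)^{K_0}|=[N_G(K_0):H]\not\equiv0\pmod q.$$
By (3.2), $H=G$.

Thus $K_0$ is normal in $G$, and so is its Sylow subgroup $P_0=P\cap K_0$. Also $K_0/P_0$ is cyclic of order prime to $pq$, and $G/K_0$ is a $q$-group. If $q\ne p$, then $P=P_0$ is a Sylow subgroup of $G$. If $q=p$, then $c$ generates $K_0/P_0$ and $[P,c]\subset P_0$. In that case $P/P_0$ lies in the centraliser of $K_0/P_0$, whose Sylow $p$-subgroup is normal in $G/P_0$.

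In either case $P\subset O_p(G)$, the group $W=G/O_p(G)$ is hyperelementary, and $c$ has trace $\pm1$ on the lattice $\Pi$ of Lemma 1.4.

The Witt–Berman theorem ([11], §21) says that every $\mathbb Q_p$-character is an integer combination of characters induced from $\mathbb Q_p$-representations of $\mathbb Q_p$-elementary subgroups. Since $O_p(W)=1$, the group $W$ is $\mathbb Q_p$-elementary only if it is $\mathbb F_p$-elementary, which it is not. So the trivial character of $W$ is such a combination over proper subgroups.

Choose lattices in these representations, tensor them with $\Pi$ to make them projective, and inflate them. Since $\pm1\notin\mathfrak q$, we obtain a proper subgroup $H$ of $G$ and an invertible $\mathbb Z_pH$-lattice $L$ with
$$\tau(\operatorname{Ind}_H^GL)\notin\mathfrak q .$$

We must replace $L$ by a lattice over $\mathbb Z$. Solomon's theorem ([11], §15) writes the trivial character as an integer combination of permutation characters with hyperelementary stabilisers. As $G$ is not hyperelementary, there are $G$-sets $X,Y$ without fixed points such that $\mathbb Q\oplus\mathbb Q[X]\cong\mathbb Q[Y]$. Put
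$$L^+=L\otimes(\mathbb Z\oplus\mathbb Z[X]),\qquad L^-=L\otimes\mathbb Z[Y].$$
Choose $L'$ and an $H$-set $\Omega$ with $L^-\oplus L'=\mathbb Z_p[\Omega]$. Then $L^+\oplus L'$ is isomorphic to a full lattice in $\mathbb Q_p[\Omega]$.

Let $A\subset\mathbb Q[\Omega]$ be the $\mathbb ZH$-lattice having this completion at $p$, and completion $\mathbb Z_\ell[\Omega]$ at every other prime $\ell$. It is invertible, and
$$\tau(\operatorname{Ind}A)-\tau(\operatorname{Ind}\mathbb Z[\Omega])=\bigl(1+\tau(\mathbb Z[X])-\tau(\mathbb Z[Y])\bigr)\,\tau(\operatorname{Ind}L).$$
By (3.2) the left side lies in $\mathfrak q$ and the right side does not. This proves the claim.

Hence there are $L_1,L_2\in\mathcal C$ such that $\mathbb Z\oplus L_1$ and $L_2$ are isomorphic at every prime dividing $|G|$. They then have the same character, so they are isomorphic at every prime. Roiter's theorem ([11], §31) gives
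$$\mathbb Z\oplus L_1\oplus\mathbb ZG\cong L_2\oplus F$$
with $F$ projective.

By Swan's theorem [22], $K_0(\mathbb ZG)$ is generated by projectives induced from hyperelementary subgroups. So $F\oplus L_3\in\mathcal C$ for some $L_3\in\mathcal C$. Add $L_3$ to both sides, and then add a member of $\mathcal C$ that turns the right side into a permutation lattice $\mathbb Z[T]$ with $T^G=\emptyset$.

The left side is now $\mathbb Z\oplus\bigoplus_i\operatorname{Ind}_{H_i}^G e_i\mathbb Z[S_i]$, for proper subgroups $H_i$ and idempotents $e_i$. Take $\Lambda=\bigsqcup G/H_i$ and $S=\bigsqcup G\times_{H_i}S_i$. QED

Next we realise (3.1) by maps of spheres. Altering an equivariant map near an orbit to change its degree is a familiar device; see for instance [1].

**Proposition 3.2.** *There are $d\ge2$, compact $G$-polyhedra $Y$ and $Z=\bigsqcup_{\lambda\in\Lambda}Z_\lambda$, and equivariant piecewise linear maps $f:Z\to Y$ and $e,e':Z\to Z$ such that:*

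(i) *each $Z_\lambda$ is a wedge of $d$-spheres preserved by $e$ and $e'$, and $\gamma Z_\lambda=Z_{\gamma\lambda}$;*

(ii) *$e_*$ and $e'_*$ are complementary idempotents on $H_d(Z;\mathbb Z)$;*

(iii) *$Y$ is simply connected, has no fixed point, and has reduced homology only in degree $d$, where $f_*$ is onto with kernel $\operatorname{im}e_*$.*

**Proof.** Let $\Sigma$ be the unit sphere of the orthogonal complement of the constants in $\mathbb C[G]$, and let $d=\dim\Sigma$. The action preserves orientation and has no fixed point. For each proper subgroup $L$, the sphere $\Sigma^L$ is connected and contains infinitely many points with stabiliser $L$.

Choose points $b_\lambda\in\Sigma$ equivariantly. Let $Z_\lambda$ be the wedge of copies of $(\Sigma,b_\lambda)$ indexed by $S_\lambda$. Attach each $Z_\lambda$ to $\Sigma$ at $b_\lambda$. This gives a space $Y_0$ with $H_d(Y_0)=\mathbb Z\oplus\mathbb Z[S]$.

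For a proper subgroup $H$, every $H$-invariant class in $H_d(Y_0)$ is represented by an $H$-map $\Sigma\to Y_0$. To see this, start with a constant map into $\Sigma^H$. Consider one of the spheres of $Y_0$, with stabiliser $L$ in $H$, and take a small cap about a point of $\Sigma$ with stabiliser $L$. On the outer half of the cap, run along a path in $\Sigma^L$ to the chosen sphere. Wrap the inner half once around that sphere, $L$-equivariantly. Either degree $\pm1$ is available, by reflection in an $L$-fixed direction.

Extending over the $H$-translates of the cap adds or subtracts an orbit sum of spheres. Repeating on disjoint caps gives any invariant class. If $H$ fixes $\lambda$ and the class lies in $\mathbb Z[S_\lambda]$, the construction can be done with based maps into $Z_\lambda$.

Doing this for orbit representatives realises the idempotents $e$ and $1-e$ by maps $e,e'$. It also realises (3.1) by an equivariant map $T\times\Sigma\to Y_0$. Attach a cone along each of these spheres to obtain $Y$, and let $f$ be the natural map. Properties (i)–(iii) follow, and equivariant simplicial approximation makes the spaces and maps piecewise linear. QED

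Conner and Floyd [10] used mapping telescopes to construct periodic maps of Euclidean space without fixed points. Here the maps induce idempotents, and this allows the telescopes to be compactified.

**Theorem 3.3.** *A group that is not admissible acts without fixed points on a retract of a closed Euclidean ball.*

**Proof.** Form the mapping telescope of
$$\cdots\xrightarrow{e'}Z\xrightarrow{e'}Z\xrightarrow{f}Y,$$
and compactify the end belonging to each $Z_\lambda$ by a point $\infty_\lambda$. The resulting space $X$ is compact, metrisable and finite dimensional. The group acts on it without fixed points.

Now forget the action. Each $Z_\lambda$ is homotopy equivalent to a wedge of spheres $Z'\vee Z''$ on which $e'$ is homotopic to the map collapsing $Z''$. Making this replacement changes the telescope by a homotopy equivalence whose maps and homotopies move the telescope coordinate a bounded amount. They therefore extend to $\infty_\lambda$.

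In the new model, a tail together with $\infty_\lambda$ can be pushed one step forward into the cone on $Z'$ and contracted there. So $X$ is locally contractible at $\infty_\lambda$. It is a polyhedron near its other points.

The same model shows that $X$ has the homotopy type of $Y$ with a cone attached along each $Z'$. This space is simply connected. It is also acyclic, since $f_*$ maps $\operatorname{im}e'_*$ isomorphically onto $H_d(Y)$. Thus $X$ is contractible.

By Borsuk's theorem, a finite dimensional compact metric space that is contractible and locally contractible is homeomorphic to a retract of a ball. QED

## 4. Almost Invariant Functions

To violate (1.1) we use the telescope of $e$, running the other way. We thicken it, cut it off far along its ends by a function that is nearly invariant, and shrink the ends so that this function becomes steep.

**Proposition 4.1.** *There are a representation $V$ with $V^G=\{0\}$ and a number $c_1>0$ with the following property. For every $\eta>0$ there is a smooth $\phi$ on the unit sphere of $V$ such that*
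$$|\phi|+\|\nabla\phi\|\ge c_1,\qquad|\phi\circ\gamma-\phi|\le\eta\quad(\gamma\in G),$$
*and $\{\phi\le0\}$ is diffeomorphic to a closed ball.*

**Proof.** *Step 1: a contractible manifold with periodic ends.* Let $K$ be the telescope of
$$Y\xleftarrow{f}Z\xrightarrow{e}Z\xrightarrow{e}\cdots .$$
It is simply connected and has no fixed point. The map $H_d(Z)\to H_d(Y)\oplus\operatorname{im}e_*$ is an isomorphism, so the Mayer–Vietoris sequence shows that $K$ is contractible.

Embed $Y$ and $Z$ piecewise linearly in a representation. For $j\ge0$, realise the $j$-th cylinder as the set of points
$$\bigl((1-t)x+te(x),\ t(1-t)x,\ j+t\bigr),\qquad x\in Z,\quad0\le t\le1 .$$
Treat the cylinder of $f$ in the same way, with last coordinate $-t$. This embeds $K$ as a closed invariant subset of a representation $V_0$. Denote the last coordinate by $s$. The set $K$ is semialgebraic over bounded intervals of $s$ and periodic for $s\ge0$. By adding trivial coordinates, arrange that $\dim V_0\ge7$ and that $K$ has codimension at least $3$.

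A closed semialgebraic set is the zero set of a nonnegative semialgebraic $C^2$ function [13]. Patch such functions by a periodic piecewise polynomial partition of unity in $s$, and average over $G$. We obtain an invariant $\rho\ge0$ with zero set $K$, periodic for $s\ge1$, which we may take to be bounded away from zero outside each uniform neighbourhood of $K$.

This function has finitely many critical values. For small $a>0$, the set $M=\{\rho\le a\}$ is therefore a manifold with boundary, and $M\setminus K$ is homotopy equivalent to $\partial M$. The gradient flow retracts $M$ onto $K$ by the Łojasiewicz inequality [14], which holds uniformly by periodicity. So $M$ is contractible, and for small $a$ it has no fixed point. After a small perturbation preserving invariance and periodicity, we may take $\rho$ smooth near $\partial M$.

*Step 2: fibring the ends.* For $s\ge2$, the manifold $M$ agrees with a disjoint union of periodic manifolds $M_\lambda$. The compact quotient $M_\lambda/\mathbb Z$ has the homotopy type of the mapping torus of $e|Z_\lambda$. Its fundamental group is $\mathbb Z$. By the codimension assumption, its boundary is connected and has the same fundamental group.

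The homology of $M_\lambda$ is finitely generated because $e_*$ is idempotent. So is its compactly supported cohomology: by the Wang sequence this is, with a shift of degree, the cokernel of $t-e^*$ on $H^*(Z_\lambda)\otimes\mathbb Z[t,t^{-1}]$. Lefschetz duality then shows that $\partial M_\lambda$ has finitely generated homology. Both spaces are simply connected, so all their homotopy groups are finitely generated.

The Browder–Levine theorem [8] concerns a compact connected manifold of dimension at least six with finitely generated homotopy groups. A map to the circle that is an isomorphism on $\pi_1$, and is a smooth fibration on the boundary, is homotopic relative to the boundary to a smooth fibration.

Apply this to $s$ modulo $1$, first on $\partial M_\lambda/\mathbb Z$ and then on $M_\lambda/\mathbb Z$. Lifting gives a smooth function $w$ near $\bigcup M_\lambda$, with $w-s$ periodic, such that neither $w$ nor its restriction to the boundary has a critical point. The function $w$ need not be invariant, but $w-s$ is bounded.

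Choose a smooth invariant $u\ge0$ with zero set $M$, periodic for $s\ge2$. Let it increase so rapidly across $\partial M$ that $O=\{u<3\}$ adds only a thin collar to $M$. We can then assume the following on $O$:

- there is no fixed point, and $du\ne0$ where $u>0$;
- where $s\ge2$, the ends are disjoint and $dw\neq0$;
- where $s\ge2$ and $u>0$, the forms $du$ and $dw$ are independent.

Take a smooth unbounded $\theta$ which vanishes on $(-\infty,1]$ and has $0<\theta'\le1$ elsewhere. For large $L$ put
$$\psi=u+\theta(w/L)\quad\text{on }O,$$
the second term being zero where $s\le3$. Then $\{\psi\le2\}$ is compact, and $\psi$ has no critical point where it is positive. Also
$$|\psi\circ\gamma-\psi|\le2\sup|w-s|/L\le\eta$$
for $L$ large.

The zero set of $\psi$ is $M$ cut off at $w=L$. It is a deformation retract of $M$, because $w$ fibres the ends, and so it is contractible. The set $\{\psi\le1\}$ deforms into arbitrarily small neighbourhoods of this compact manifold with corners. Hence it too is contractible.

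*Step 3: shrinking the ends.* Take a smooth $\chi(s)\in[0,1]$ equal to $0$ for $s\le2$ and to $1$ for $s\ge3$. In (1.2), let $b(x)$ be the normalisation of
$$\bigl((1-\chi(s))x'',\ \chi(s)b_\lambda\bigr),$$
where $\lambda$ labels the end containing $x$, and $b_\lambda$ is as in the proof of Proposition 3.2. Then $j_\mu$ embeds $O$ with codimension at least $3$ in the unit sphere of a representation $V$ with $V^G=\{0\}$. This $V$ is independent of $L$ and $\mu$.

On the compact set $\{u\le2,\ s\le3\}$ we have $\psi=u$, and the derivative of $j_\mu$ is bounded for $\mu\le1$. Where $s\ge3$ the map $b$ is locally constant, so the derivative of $j_\mu$ tends to zero with $\mu$, uniformly on compact sets. Consequently there is $c_0>0$, independent of $L$, such that for small enough $\mu$
$$\|\nabla\psi\|\ge c_0\quad\text{on }\{1/4\le\psi\le2\},$$
in the metric of $j_\mu(O)$.

Fix such a $\mu$. On an invariant tubular neighbourhood of $j_\mu(O)$, with projection $\pi$ and normal distance $\nu$, put
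$$\phi=\psi\circ\pi+A\nu^2-1 .$$
For large $A$, the set $\{\phi\le1\}$ is compact in the tube. Flatten $\phi$ smoothly between the values $1/2$ and $1$, by composing with a nondecreasing $1$-Lipschitz function, and extend it as a constant to the rest of the sphere. Then $|\phi\circ\gamma-\phi|\le\eta$.

Where $|\phi|\le1/2$, either $\psi\circ\pi\ge1/4$ or $A\nu^2\ge1/4$. The gradients of these two terms are orthogonal, so $\|\nabla\phi\|\ge c_0/2$ there for $A$ large. Take $c_1=\min(1,c_0)/2$.

Finally, $\Delta=\{\phi\le0\}$ deformation retracts to $\{\psi\le1\}$, so it is contractible. After removal of a submanifold of codimension at least $3$, its boundary is a sphere bundle over the contractible set $\{\psi<1\}$, with fibres of dimension at least $2$. So $\partial\Delta$ is simply connected. By Smale's theorem ([16], §9), a compact contractible smooth manifold of dimension at least six with simply connected boundary is a ball. QED

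**Theorem 4.2.** *If $G$ is not admissible, there is a representation $V$ with $V^G=\{0\}$ such that, for every $\epsilon>0$, some $C^\infty$ function on $B$ has $\|\nabla g\|\ge1$ everywhere and $\delta(g)\le\epsilon$.*

**Proof.** Take $V$, $c_1$, $\eta$ and $\phi$ as in Proposition 4.1. By the disc theorem ([16], §9), an isotopy of the sphere carries $\{\phi\le0\}$ to the hemisphere $\{\omega_1\le0\}$. Pull back the coordinate $\omega_1$ along this isotopy, and then interpolate linearly to $\phi$.

This gives a smooth family $\phi_t$, $0\le t\le1$, from $\omega_1$ to $\phi$, each member having $0$ as a regular value. By compactness,
$$|\phi_t|+\|\nabla\phi_t\|\ge c'>0,$$
where $c'$ may depend on $\eta$.

Given $r_1\in(0,1)$, choose a smooth $t(r)\in[0,1]$ which is $0$ near $0$ and $1$ for $r\ge r_1$, and satisfies
$$r|t'(r)|\max|\partial_t\phi_t|\le c'/4 .$$
This is possible because $\int_0^{r_1}dr/r$ diverges. Put $a(r)=(r^2+r_1^2)^{-1/4}$ and
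$$g(r\omega)=r\,a(r)\,\phi_{t(r)}(\omega).$$
Near the origin $g(x)=x_1a(\|x\|)$, so $g$ is smooth.

We have $(ra)'\ge a/2$. Hence the lengths of the radial and tangential parts of $\nabla g$ add up to at least $a(r)c'/4$ for $r\le r_1$, and to at least $a(r)c_1/2$ for $r\ge r_1$. For small $r_1$ this gives $\|\nabla g\|\ge c_1/4$ on $B$, while
$$\delta(g)\le\eta+2\sqrt{r_1}\max|\phi_t|\le2\eta .$$
Multiply $g$ by $4/c_1$ and take $\eta=c_1\epsilon/8$. QED

Theorems 2.2, 2.3, 3.3 and 4.2 together prove Theorem 1.1.

## 5. Extensions and Examples

As in section three of [6], the inequality has a form involving the Fenchel conjugate $f^*$.

**Corollary 5.1.** *Let $G$ be admissible and $V^G=\{0\}$. There is $\kappa'$ with the following property. Let $C\subset V$ be compact, convex and invariant, let $f$ be invariant, proper, convex and lower semicontinuous with $\operatorname{dom}f\subset C$, and let $g$ be Lipschitz near $C$. Then some $z^*\in\partial g(C)$ satisfies*
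$$f^*(z^*)+f(0)\le\kappa'\max_{a\in C,\ \gamma\in G}\bigl(g(\gamma a)-g(a)\bigr).$$

**Proof.** Denote the maximum by $\delta$. Let $n=\dim V$, and let $\kappa$ serve in (1.1) for all the finitely many isomorphism types of subrepresentations of $V$. Averaging shows that $0$ minimises $f$.

For $\lambda>n\kappa\delta$ put $K=\{f\le f(0)+\lambda\}$. The John ellipsoid $\mathcal E$ of $K$ in its span is invariant, and so is centred at $0$. Thus $\mathcal E\subset K\subset n\mathcal E$.

Apply Theorem 2.2 on $\mathcal E$. Subgradients of a restriction of $g$ extend to subgradients of $g$, and $\partial g(C)$ is compact. So some $z^*\in\partial g(C)$ has $\langle z^*,x\rangle\le\lambda$ on $K$. Outside $K$, convexity gives $\langle z^*,x\rangle\le f(x)-f(0)$. Hence $f^*(z^*)+f(0)\le\lambda$. Let $\lambda$ decrease to $n\kappa\delta$. QED

**Example 5.2.** A finite nilpotent group is admissible exactly when at most two of its Sylow subgroups are noncyclic. So (a) holds for $(\mathbb Z/6)^2$ and fails for $(\mathbb Z/30)^2$. It also fails for every nonsolvable group. In a particular representation of any finite group, (1.1) still holds as soon as some admissible subgroup has no nonzero fixed vector.

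**Example 5.3.** Let $G=S_4\times\mathbb Z/r$ with $r\ge5$ prime. The series
$$(\mathbb Z/2)^2\triangleleft A_4\times\mathbb Z/r\triangleleft G$$
satisfies Oliver's condition, so every smooth action of $G$ on a closed ball has a fixed point.

Since $S_4$ is not hyperelementary, $G$ can be admissible only through $p=2$. Now $G/O_2(G)=\mathbb Z/3r\rtimes\mathbb Z/2$, where the involution acts as $-1$ modulo $3$ and as $1$ modulo $r$. This is a power of $2$ precisely when $2^j\equiv1\pmod r$ for some odd $j$.

So (a) and (b) hold exactly when $2$ has odd multiplicative order modulo $r$. They hold for $r=7,23,31$ and fail for $r=5,11,13$.

**Open Problems.**

(i) For which admissible groups can $\kappa$ be chosen independently of $V$, as it can for $\{\pm1\}$?

(ii) Can the retract in Theorem 3.3 always be taken to be a ball? In particular, does $S_4\times\mathbb Z/5$ act on a closed ball by homeomorphisms without a fixed point?

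(iii) Our construction gives no uniform Lipschitz bound for the functions in Theorem 4.2. Can one always be arranged?
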